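# Identifiability of Lightning Self-Attention: A Short Proof and an Exception

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Henry, Marchetti and Kohn that a deep self-attention network without normalization determines its virtual weights up to rescaling. The first layer is read off from one derivative of the network. It can then be cancelled, because a trace computation shows that its image on two-token inputs contains an open set. When no attention matrix is skew-symmetric, this is the whole proof, and it needs two tokens instead of three. The original statement also allows a skew-symmetric first layer. We show that it then fails on an explicit family of weights, whose first two layers can be exchanged, and we prove it everywhere else.

## 1 Introduction and Related Work

*Lightning self-attention* is obtained from the attention mechanism of the Transformer (Vaswani et al., 2017) by omitting the softmax. A layer is then a cubic polynomial map, so deep networks can be studied algebraically. A basic question is *identifiability*: which weights define the same function? The sets of such weights are the *fibers* of the parametrization. They determine the dimension of the function space, or *neuromanifold* (Marchetti et al., 2025).

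Henry et al. (2025, Theorem 3.7) describe these fibers at every depth. They pass to *virtual weights*, which consist of one bilinear form per layer and one linear output map. Their theorem states that, under explicit conditions, the function determines these up to scalars. The proof unrolls the network into a sum indexed through ternary expansions, and recovers the symmetric parts of the forms by unique factorization. The skew-symmetric parts require an induction in which monomials are cancelled in pairs, followed by an analysis of bordered minors. We know of no other proof.

Later work concerns the algebraic invariants of lightning self-attention (Alexandr et al., 2026) and the identifiability of other architectures. The closest to ours is Konda (2026), on normalized attention. There, the network is written as a composition of layers with identity values, as it is below. The layers are recovered from first to last, the $i$-th one from a Taylor coefficient of order $2\cdot 3^{i-1}$. Restriction to planes on which the forms are non-degenerate also appears there. For polynomial residual networks, Dahlgren et al. (2026) argue by induction on the depth, removing the last layer.

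We also remove one layer at a time, using the standard principle that a polynomial map with Zariski dense image can be cancelled from the right of a composition. The virtual weights are due to Henry et al. (2025), as is the idea of finding the first form by factoring the terms that are linear in one token. Our new observation is that every layer of rank at least two can be cancelled on *two* tokens. Each layer thus becomes the first in turn, and the deeper layers never have to be expanded.

### 1.1 Summary of Contributions

For a single layer (Section 3.1), we prove the cancellation property.

For deep networks (Section 3.2), we deduce the fiber theorem when the first form is not skew-symmetric, for any number $t\ge 2$ of tokens. The only tools are unique factorization of polynomials and the inverse function theorem. This replaces the entire original argument, which starts from a term that vanishes when a network with several layers has a skew-symmetric first form.

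Finally, we settle that remaining case (Section 3.3). Here the published statement is false as written, so it cannot be proved verbatim. We determine all its counterexamples and prove it for all other weights. The counterexamples are not generic, and do not affect the dimension formula of Henry et al. (2025).

## 2 Lightning Self-Attention

An input is a matrix $X\in\mathbb R^{d\times t}$, whose columns are called *tokens*. We write $(x,y)$ or $(X,z)$ for concatenation of columns.

**Definition 1.** For a square matrix $M$, let $f_M(X)=XX^\top MX$. The *lightning self-attention layer* with attention matrix $A$ and value matrix $V$ is the map $X\mapsto Vf_A(X)$.

Since $f_A(PX)=Pf_{P^\top AP}(X)$, all the value matrices in a composition of layers $(A_1,V_1),\dots,(A_l,V_l)$ can be moved to the output. Put $L_0=I$, $L_i=V_iL_{i-1}$, $M_i=L_{i-1}^\top A_iL_{i-1}$ and $L=L_l$. The composition then takes the following form.

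**Definition 2.** The *network* with virtual weights $\mathbf W=(M_1,\dots,M_l,L)$, where $M_i\in\mathbb R^{d\times d}$ and $L\in\mathbb R^{d'\times d}$, is
$$\varphi_{\mathbf W}=L\circ f_{M_l}\circ\cdots\circ f_{M_1}.$$
Its *tail* is the network $\psi$ with weights $(M_2,\dots,M_l,L)$, so that $\varphi_{\mathbf W}=\psi\circ f_{M_1}$. For $l=1$, the tail is $X\mapsto LX$.

The *fiber* of $\varphi_{\mathbf W}$ is the set of all tuples $\mathbf W'$ of the same format that define the same function on $\mathbb R^{d\times t}$. No condition is imposed on $\mathbf W'$. By homogeneity, the fiber contains the *rescalings*
$$(\lambda_1M_1,\dots,\lambda_lM_l,\rho L),\qquad \rho\prod_{i}\lambda_i^{3^{l-i}}=1.$$

We will use two identities. On a single token we have $f_M(x)=(x^\top Mx)\,x$, and therefore
$$\varphi_{\mathbf W}(x)=\prod_{i}(x^\top M_ix)^{3^{l-i}}\,Lx. \tag{1}$$
This polynomial is non-zero if $L\neq0$ and no $M_i$ is skew-symmetric.

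Next, let $R$ be a possibly rectangular matrix with $RR^\top=sI$. Then $f_M(XR)=s\,f_M(X)R$. By iteration, every network $\psi$ with $k$ layers satisfies
$$\psi(XR)=s^{(N-1)/2}\,\psi(X)R,\qquad N=3^k. \tag{2}$$
The choice $R=(I,0)$ gives $\psi(X,0)=(\psi(X),0)$, so networks that agree on $t$ tokens also agree on fewer. Equation 2 is purely algebraic, so it holds over $\mathbb R[\varepsilon]/(\varepsilon^2)$ as well. We write $\equiv$ for equality modulo $\varepsilon^2$.

## 3 Results

We call $\mathbf W$ *admissible* if:

- $L\ne0$,
- every $M_i$ has rank at least $2$,
- none of $M_2,\dots,M_l$ is skew-symmetric.

Theorem 3.7 of Henry et al. (2025) asserts that, for $t\geq3$ and admissible $\mathbf W$, the fiber contains only rescalings.

### 3.1 A Single Layer

The rank condition has two consequences. The first lets us recognize a bilinear form inside a product.

**Lemma 3.1.** *Suppose that $\operatorname{rk}(M)\ge2$. Then $x^\top My$ is prime in $\mathbb R[x,y]$. Moreover, if $p(x)\,x^\top My=p'(x)\,x^\top M'y$ for polynomials $p\neq0$ and $p'$, then $M'$ is a non-zero multiple of $M$.*

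*Proof.* See Appendix A.1. ∎

The second is the key step.

**Lemma 3.2.** *Suppose that $\operatorname{rk}(M)\ge2$. Then the image of $f_M\colon\mathbb R^{d\times2}\to\mathbb R^{d\times2}$ contains a non-empty open set. In particular, polynomial maps $\psi,\psi'$ on $\mathbb R^{d\times 2}$ with $\psi\circ f_M=\psi'\circ f_M$ are equal.*

*Proof.* See Appendix A.2. ∎

### 3.2 Deep Networks

The first layer becomes visible when the second token is infinitesimal.

**Lemma 3.3.** *For every $\mathbf W$ there is a polynomial map $p_{\mathbf W}\colon\mathbb R^d\to\mathbb R^{d'}$ such that*
$$\varphi_{\mathbf W}(x,\varepsilon y)\equiv p_{\mathbf W}(x)\,\bigl(x^\top M_1x,\ \varepsilon\,x^\top M_1y\bigr). \tag{3}$$
*If $L\ne0$, and either $l=1$ or no $M_i$ is skew-symmetric, then $p_{\mathbf W}\neq0$.*

*Proof.* See Appendix A.3. ∎

The fiber theorem now follows by induction.

**Theorem 3.4.** *Let $t\ge2$ and let $\mathbf W$ be admissible. Suppose that $M_1$ is not skew-symmetric, or that $l=1$. Then every element of the fiber of $\varphi_{\mathbf W}$ is a rescaling of $\mathbf W$.*

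*Proof.* We may assume $t=2$. Let $\varphi_{\mathbf W'}=\varphi_{\mathbf W}$. Comparing the coefficients of $\varepsilon$ in Equation 3 gives
$$p_{\mathbf W}(x)\,x^\top M_1y=p_{\mathbf W'}(x)\,x^\top M_1'y .$$
By Lemma 3.1, applied to a non-zero coordinate of $p_{\mathbf W}$, the matrix $M_1'$ is a non-zero multiple of $M_1$. After rescaling $\mathbf W'$, we have $M_1'=M_1$. By Lemma 3.2, the two tails are then the same function. If $l=1$, this says that $L'=L$. Otherwise the tail of $\mathbf W$ satisfies the hypotheses again, and we conclude by induction on $l$. ∎

Note that we factor only bilinear forms. The original proof uses irreducibility of the quadratic forms $x^\top M_ix$, which the rank condition does not guarantee, as $M_i=\operatorname{diag}(1,-1)$ shows.

### 3.3 A Skew-Symmetric First Layer

It remains to consider $l\geq2$ with $M_1$ skew-symmetric. Let $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$, and recall that
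$$P^\top JP=\det(P)\,J\qquad\text{for all }P\in\mathbb R^{2\times2}. \tag{4}$$
Take $d=l=2$ and any $t$, and put $S=XX^\top$. Equation 4 gives
$$f_I(f_J(X))=SJSJ^\top S^2JX=\det(S)\,S^2JX=S^3JSX=f_J(f_I(X)).$$
Thus the admissible weights $(J,I,I)$ define the same function as $(I,J,I)$, which is not a rescaling of them. Both tuples come from actual networks, with identity value matrices. This contradicts the published statement, and suggests the following definition.

**Definition 3.** The weights $\mathbf W$ are *exceptional* if $l\ge2$, the matrix $M_1$ is skew-symmetric of rank $2$, and $\ker M_1=\ker M_2=\ker M_2^\top$.

These are the only counterexamples.

**Theorem 3.5.** *Let $t\ge3$ and let $\mathbf W$ be admissible. The fiber of $\varphi_{\mathbf W}$ is the set of rescalings of $\mathbf W$ if and only if $\mathbf W$ is not exceptional.*

*Proof.* For exceptional weights, the first two layers commute up to a scalar. For all other weights, the function still determines $M_1$ up to a scalar, and Theorem 3.4 applies to the tail. See Appendix A.4 for the full argument. ∎

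## 4 Conclusions and Future Work

Identifiability of deep lightning self-attention reduces to two facts about the first layer: it can be read off from a derivative, and it can be cancelled on two tokens. This gives a short proof of the fiber theorem, extends its generic case to $t=2$, and leads to the exact range of validity of the original statement.

We have not described the fibers over weights that are not admissible. It would also be interesting to adapt the argument to several heads, where the value matrices can no longer be moved to the output.

## A Proofs of Theoretical Results

### A.1 Proof of Lemma 3.1

The polynomial $x^\top My$ is homogeneous of degree one in each of $x$ and $y$. A non-trivial factorization would therefore have the form $(u^\top x)(v^\top y)$, giving $M=uv^\top$. So it is irreducible, and hence prime.

In the given identity the left side is non-zero, so $p'\neq0$ and $M'\ne0$. The prime $x^\top My$ involves $y$, and cannot divide $p'(x)$. It therefore divides $x^\top M'y$, which has the same degree. ∎

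### A.2 Proof of Lemma 3.2

For $X=(x,y)$, put $G=X^\top MX$. Then
$$\det G=(x^\top Mx)(y^\top My)-(x^\top My)(y^\top Mx).$$
If this polynomial were zero, the two products would be equal and non-zero. The prime $x^\top My$ would then divide a non-zero polynomial in $x$ alone or in $y$ alone, which is impossible. We can thus fix $X$ such that $G$ is invertible.

Let $H$ lie in the kernel of the differential of $f_M$ at $X$, that is,
$$HG+X\,(H^\top MX+X^\top MH)=0.$$
Then $H=XE$, where $E=-(H^\top MX+X^\top MH)\,G^{-1}$. Substituting $H=XE$ into the definition of $E$ gives
$$E+E^\top=-GEG^{-1}.$$
Squaring and taking traces, we get $\|E+E^\top\|^2=\operatorname{tr}(E^2)$, where $\|\cdot\|$ is the Frobenius norm. On the other hand, every real square matrix satisfies $\|E+E^\top\|^2=2\operatorname{tr}(E^2)+2\|E\|^2$. Together, these yield
$$\|E+E^\top\|^2+2\|E\|^2=0.$$
Hence $E=0$ and $H=0$. By the inverse function theorem, the image of $f_M$ contains a neighborhood of $f_M(X)$. Finally, polynomial maps that agree on a non-empty open set are equal. ∎

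### A.3 Proof of Lemma 3.3

Let $\psi$ be the tail and $N=3^{l-1}$. Consider the row vector $R=(x^\top M_1x,\ \varepsilon\,x^\top M_1y)$. We have
$$f_{M_1}(x,\varepsilon y)=(xx^\top+\varepsilon^2yy^\top)\,M_1\,(x,\varepsilon y)\equiv xR,\qquad RR^\top\equiv(x^\top M_1x)^2 .$$
Equation 2 now gives Equation 3 with $p_{\mathbf W}(x)=(x^\top M_1x)^{N-1}\psi(x)$, where the first factor is $1$ if $l=1$. The last claim follows from Equation 1. ∎

### A.4 Proof of Theorem 3.5

**Exceptional weights.** Suppose that $\mathbf W$ is exceptional. Both $M_1$ and $M_2$ descend to non-degenerate forms on the plane $\mathbb R^d/\ker M_1$. Hence $M_1=B^\top JB$ and $M_2=B^\top CB$ for some $B\in\mathbb R^{2\times d}$ and $C\in\mathrm{GL}_2(\mathbb R)$. Put $S=XX^\top$ and $\Sigma=BSB^\top$. Then
$$f_{M_2}(f_{M_1}(X))=SB^\top\,\bigl[J\,\Sigma J^\top\Sigma\,C\Sigma J\bigr]\,BX,$$
$$f_{M_1}(f_{M_2}(X))=SB^\top\,\bigl[C\Sigma\,(\Sigma C)^\top J\,(\Sigma C)\bigr]\,BX.$$
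By Equation 4, the first bracket equals $\det(\Sigma)\,C\Sigma J$, and the second is $\det(C)$ times this. So $(M_2,\ M_1/\det C,\ M_3,\dots,M_l,L)$ lies in the fiber. It is not a rescaling of $\mathbf W$, because $M_2$ is not skew-symmetric.

**All other weights.** By Theorem 3.4, we may assume that $l\geq 2$ and that $\Omega=M_1$ is skew-symmetric. Let $\varphi_{\mathbf W'}=\varphi_{\mathbf W}$ and put $A=M_1'$. If $A$ is a non-zero multiple of $\Omega$, we rescale, cancel the first layer by Lemma 3.2, and apply Theorem 3.4 to the tail. It therefore suffices to show that either $A$ is such a multiple or $\mathbf W$ is exceptional.

For this purpose we keep only one output coordinate, chosen so that $L$ is a non-zero row. Let $\psi,\psi'$ be the two tails and $N=3^{l-1}$. By Equation 1, the single-token polynomial $\psi(x)$ is non-zero.

Write $X=(x,y)$ and $\omega=x^\top\Omega y$, so that $X^\top\Omega X=\omega J$. We have $f_\Omega(X,\varepsilon z)\equiv XR$, where $R=(\omega J,\ \varepsilon X^\top\Omega z)$ satisfies $RR^\top\equiv\omega^2I$. Equation 2 gives
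$$\varphi_{\mathbf W}(X,\varepsilon z)\equiv\omega^{N-1}\psi(X)\,(\omega J,\ \varepsilon X^\top\Omega z),
\qquad\text{and so}\qquad
\varphi_{\mathbf W}(X)=\omega^N\psi(X)J. \tag{5}$$
In particular $\varphi_{\mathbf W}\neq0$, whence $A\ne0$ and $L'\ne0$.

Suppose first that $A$ is skew-symmetric. Then $\operatorname{rk}(A)\geq2$, and Equation 5 for both networks gives $\omega^N\psi(X)=(x^\top Ay)^N\psi'(X)$. The prime $x^\top Ay$ does not divide the first entry of $\psi(X)$, which equals $\psi(x)$ at $y=0$. So it divides $\omega$, and $A$ is a non-zero multiple of $\Omega$.

Suppose now that $A$ is not skew-symmetric. We show in three steps that $\mathbf W$ is exceptional. Call $x$ *generic* if $\psi(x)$, $x^\top Ax$ and $x^\top\Omega$ are all non-zero. Such vectors are dense.

*Step 1: $\ker A^\top\subseteq\ker\Omega$.* On a single token, $0=\varphi_{\mathbf W}(x)=(x^\top Ax)^N\psi'(x)$, so $\psi'(x)$ is the zero polynomial. Let $A^\top y=0$ and $\tau\in\mathbb R$. Then $f_A(x,\tau y)$ is the product of $x$ and a row vector, so $\varphi_{\mathbf W'}(x,\tau y)=0$ by Equation 2. By Equation 5, $(\tau\omega)^N\psi(x,\tau y)=0$. Taking $x$ generic and $\tau\neq0$ small gives $x^\top\Omega y=0$. Hence $\Omega y=0$.

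*Step 2: $\ker A\subseteq\ker\Omega$ and $\operatorname{rk}(A)\le2$.* Take $x$ generic, $y$ with $\omega\ne0$, and $z$ with $x^\top Az=y^\top Az=0$. Then $f_A(X,\varepsilon z)\equiv(f_A(X),0)$, so the third entry of $\varphi_{\mathbf W'}(X,\varepsilon z)$ vanishes modulo $\varepsilon^2$. Since $t\geq3$, Equation 5 gives $\psi(X)X^\top\Omega z=0$. The same holds with $\tau y$ in place of $y$ for every $\tau\neq0$, and letting $\tau\to0$ yields $x^\top\Omega z=0$. As this holds for every such $z$, there are scalars $\alpha,\beta$ with
$$x^\top\Omega=\alpha\,x^\top A+\beta\,y^\top A .$$
Varying $x$ shows that $\ker A\subseteq\ker\Omega$. Moreover $\beta\ne0$, since otherwise multiplication by $x$ would give $\alpha=0$, and so $x^\top\Omega=0$. For a fixed $x$, the row $y^\top A$ thus lies in the span of $x^\top A$ and $x^\top\Omega$ for a dense set of $y$. Hence $\operatorname{rk}(A)\le2$.

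*Step 3: $A$ is a non-zero multiple of $M_2$.* Let $\chi$ be the network obtained from $\mathbf W'$ by deleting all its skew-symmetric layers, say $m$ of them. Its first matrix is $A$. On two tokens, a skew-symmetric layer multiplies its input on the right by a scalar multiple of $J$. By Equation 2, such a factor passes through the other layers up to a scalar. So, for each $X$, the row $\varphi_{\mathbf W'}(X)$ is a multiple of $\chi(X)J^m$.

By Equation 5, the $2\times2$ determinant with rows $\psi(X)$ and $\chi(X)J^{m-1}$ vanishes whenever $\omega\neq0$, hence identically. At $y=0$ these rows are $(\psi(x),0)$ and $(\chi(x),0)J^{m-1}$, and $\chi(x)$ is a non-zero polynomial by Equation 1. This forces $J^{m-1}=\pm I$. Now evaluate the determinant at $(x,\varepsilon y)$ and apply Lemma 3.3 to $\psi$ and $\chi$. After cancelling the two non-zero factors $p$, the coefficient of $\varepsilon$ gives
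$$(x^\top Ax)\,x^\top M_2y=(x^\top M_2x)\,x^\top Ay .$$
The claim follows from Lemma 3.1.

Since $\operatorname{rk}(\Omega)\ge2\geq\operatorname{rk}(A)$, the inclusions in Steps 1 and 2 are equalities, and $\operatorname{rk}(\Omega)=2$. By Step 3, $\ker\Omega=\ker M_2=\ker M_2^\top$. Hence $\mathbf W$ is exceptional. ∎
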